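# Learning a High-dimensional Linear Structural Equation Model with Hub Nodes: A Phase Transition at Unit ℓ₁-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the sample size needed to learn a linear structural equation model (SEM) whose weights and variances are bounded, when no incoherence or eigenvalue condition is imposed. Let $p$ be the number of nodes, $q$ the maximum indegree, and $d$ the maximum degree of the moralized graph. Let $b$ be the minimum edge weight, $L$ the largest $\ell_1$-norm of the weights entering a node, and $\rho$ the ratio of the largest variance to the smallest error variance. For large $p$ and an explicit range of the other parameters, the minimax sample size is of order $\rho q\,b^{-2}\log p$ if $L\le1$, and of order $\rho\min\{d,\rho^{q-1}\}\,b^{-2}\log p$ for every fixed $L>1$. Hence, above the threshold, the moralized degree can be traded for the indegree only at an exponential price. The exponential lower bound persists for Gaussian errors with equal variances and a known ordering. Both rates are attained by one polynomial-time algorithm, which is based on $\ell_1$-regularized regression and needs only fourth moments.

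**Keywords:** directed acyclic graph, hub nodes, linear structural equation model, minimax sample complexity, structure learning, $\ell_1$-regularization

## 1. Introduction

A linear SEM describes each variable as a weighted sum of its parents in a directed acyclic graph (DAG), plus an independent error. The graph is identifiable from observational data when the error variances are equal (Peters and Bühlmann, 2014). More generally, it is identifiable under the backward stepwise selection condition (Ghoshal and Honorio, 2018; Park, 2020).

High-dimensional guarantees for these models use two measures of sparsity. Ghoshal and Honorio (2018) and Park et al. (2021) use the maximum degree $d$ of the moralized graph, whereas Chen et al. (2019) and Gao et al. (2022) use the maximum indegree $q$. The two differ greatly when the graph has hubs, that is, nodes with many children. Park et al. (2021) compare the two measures, observe that a bound on $d$ excludes even a star graph, and call for methods that relax both this bound and their incoherence assumption.

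That comparison suggests a prior question: *is the moralized degree a cost of particular algorithms, or of the problem itself?* An eigenvalue condition conceals the answer, because it assumes that parents are far from collinear. We ask instead how collinear the parents can be when the errors are non-degenerate and the weights and variances are bounded.

The answer is given by

$$
\Gamma:=\begin{cases} q, & L\le 1,\\ \min\{d,\ \rho^{\,q-1}\}, & L>1.\end{cases}\tag{1}
$$

This paper proves that $\Gamma$ is, up to constants, the worst collinearity that matters for parent selection, and that the minimax sample size is of order $\rho\Gamma b^{-2}\log p$. Thus, hubs cost nothing when $L\le1$. When $L>1$, the sample size grows linearly in $d$ until it saturates at a level exponential in $q$. For example, consider equal-variance Gaussian models with $\rho=4$, logarithmic indegree, and $b$ of order $1/q$. Polylogarithmically many samples suffice at $L=1$, while order $p$ samples are necessary at $L=1.01$.

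Section 2 gives the notation and reviews earlier results. Section 3 introduces the algorithm. Sections 3.1 and 3.2 give the matching sample bounds and the computational cost, and Section 3.3 compares them with related work. Section 4 discusses what remains open. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Problem Set-up and Notations

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$ with $p\ge2$. We write $\mathrm{Pa}(j)$, $\mathrm{Ch}(j)$, $\mathrm{An}(j)$ and $\mathrm{Nd}(j)$ for the parents, children, ancestors and non-descendants of $j$. None of these sets contains $j$.

A set $A$ is *ancestral* if it contains the parents of its members. An example is $A_j:=\mathrm{An}(j)\cup\{j\}$. A node of $A$ is *terminal* in $A$ if it has no child in $A$. An *ordering* lists every node after its parents. The *moralized graph* joins two nodes if they are adjacent in $G$ or share a child. The goal is to recover $E$ exactly from $n$ i.i.d. observations.

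### 2.2 Linear Structural Equation Models

The model is

$$
X_j=\sum_{k\in \mathrm{Pa}(j)}\beta_{jk}X_k+\epsilon_j,\qquad j\in V,\tag{2}
$$

or $X=BX+\epsilon$. The errors are independent and centered, with variances $\sigma_j^2$.

For $k\notin S$, define

$$
v(k\mid S):=\min_\theta\ \mathbb E\,(X_k-\theta^\top X_S)^2 .
$$

This quantity cannot increase as $S$ grows. For Gaussian errors, it is the conditional variance.

### 2.3 Identifiability and Existing Algorithms

If $j$ is terminal in an ancestral set $A$, then $v(j\mid A\setminus j)=\sigma_j^2$. The backward stepwise selection condition requires this value to exceed $v(\ell\mid A\setminus \ell)$ for each ancestor $\ell$ of $j$. Repeatedly removing the node with the largest residual variance then produces an ordering from its end.

Park et al. (2021) implement this procedure with the lasso. They obtain sample bounds of order $d^2\log p$ for sub-Gaussian errors and $d^2p^{2/m}$ for errors with $4m$ moments. Their analysis assumes incoherence, a minimum eigenvalue on each neighborhood, and a minimum signal in every regression.

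For equal error variances, Chen et al. (2019) recover an ordering from order $q^2\log p$ samples. Gao et al. (2022) recover the whole graph from order $q\log(p/q)$ samples when the covariance eigenvalues are bounded above and below. Both methods search over subsets of size $q$.

## 3. Algorithm

The algorithm keeps the backward ordering step of Park et al. (2021), but it selects parents differently. The candidates are tested one at a time, from the latest to the earliest. A candidate $k$ then has to be separated only from its own predecessors and from the at most $q-1$ parents already found.

Split the data into two halves of size $N=\lfloor n/2\rfloor$. Let $\rho$ bound the variances, let $K$ bound the error kurtosis, and let $\alpha\in(0,1)$ be the allowed failure probability. Set

$$
\Lambda=\log(6p^3/\alpha),\qquad t=(KN/\Lambda)^{1/4},\qquad \lambda=5\sqrt{K\Lambda/N}.
$$

Let $\psi$ clip a real number to $[-t,t]$. Within a given half, let $x_j\in\mathbb R^N$ have entries $\psi(X_j^{(i)}/\sqrt\rho)$. Write $\langle y,z\rangle=y^\top z/N$ and $\|z\|_N^2=\langle z,z\rangle$. Both stages solve

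$$
\widehat s(k\mid S):=\max\Big\{\langle z,x_k\rangle:\ \|z\|_N\le1,\ \|z\|_\infty\le t,\ |\langle z,x_i\rangle|\le\lambda\ \text{ for all } i\in S\Big\}.\tag{3}
$$

Let $\widehat z(k\mid S)$ be the maximizer of least norm. By convex duality,

$$
\widehat s(k\mid S)=\min_{\theta,\,o}\ \Big\|x_k-\sum_{i\in S}\theta_ix_i-o\Big\|_N+\frac tN\|o\|_1+\lambda\|\theta\|_1 .
$$

Hence, (3) is a square-root lasso (Belloni et al., 2011) with an outlier term. Testing a coefficient with a nearly orthogonal vector such as $\widehat z$ is the idea of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Clipping under fourth moments follows Fan et al. (2021).

**Algorithm 1: Backward Ordering and Reverse Parent Scan**

*Input:* $n$ samples and $(q,b,\rho,K,\alpha)$. *Output:* an estimated graph $\widehat G$.

1. **Ordering, using the first half.** Set $A=V$. For $r=p,\dots,1$, choose $\widehat\pi_r\in\arg\max_{j\in A}\widehat s(j\mid A\setminus j)$ and remove it from $A$. Relabel the nodes so that $\widehat\pi=(1,\dots,p)$.
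2. **Parents, using the second half.** For each $j$, start with $T=\emptyset$. For $k=j-1,\dots,1$, as long as $|T|<q$:
   - set $S=\{1,\dots,k-1\}\cup T$;
   - add $k$ to $T$ if $|\langle \widehat z(k\mid S),x_j\rangle|>\frac b2\,\widehat s(k\mid S)$.

   Return $\widehat{\mathrm{Pa}}(j)=T$.

### 3.1 Theoretical Guarantees

#### 3.1.1 Assumptions

**Assumption 1 (Sparsity)** *The indegree is at most $q$ and the moralized degree is at most $d$, where $2\le q\le d$.*

**Assumption 2 (Edge Weights)** *Every edge satisfies $|\beta_{jk}|\ge b$, where $b\in(0,1]$. Every node satisfies $\sum_k|\beta_{jk}|\le L$.*

**Assumption 3 (Moments)** *For all $j$, $\ 1\le\sigma_j^2\le \mathrm{Var}(X_j)\le\rho$ and $\mathbb E\epsilon_j^4\le K\sigma_j^4$, where $K\ge3$.*

**Assumption 4 (Backward Gap)** *For all $j$ and $\ell\in \mathrm{An}(j)$, $\ \sigma_j^2\ge(1+\tau)\,v(\ell\mid A_j\setminus\ell)$, where $\tau\in(0,1]$.*

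Taking $d=p$ allows arbitrary hubs, and the bound $\sigma_j^2\ge1$ only fixes the unit of measurement. Assumption 4 is the backward stepwise selection condition with a relative margin. By Lemma 11, equal error variances imply it with $\tau=b^2$.

Let $\mathcal M$ be the class of $p$-node models satisfying Assumptions 1–4. Let $n^*$ be the least sample size at which some estimator recovers the graph with probability at least $1/2$ under every model in $\mathcal M$.

#### 3.1.2 Main Result

We first bound the collinearity that the parent scan can encounter.

**Proposition 5** *Suppose that Assumptions 1–3 hold and that $(1,\dots,p)$ is an ordering. Let $S=\{1,\dots,k-1\}\cup T$, where $T\subset\{k+1,\dots,p\}$ and $|T|\le q-1$. Then*

$$
1/v(k\mid S)\le\min\{1+dL^2,\ \rho^{\,q-1}\}.
$$

*If $L\le1$, then also $1/v(k\mid S)\le q$. In particular, $1/v(k\mid S)\le(1+L^2)\Gamma$ for every $L$.*

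The next proposition shows that this bound is attained, and it is the main step of the paper. Put

$$
b_0=\frac{\min\{L,1\}}{10q},\qquad \tau_0=\Big(\frac{\min\{L,1\}}{10\log\Gamma}\Big)^2,\qquad p_0=\big\lceil C_0\,q\,\Gamma\log(\rho\Gamma)\big\rceil,
$$

where $C_0\ge16$ is a sufficiently large constant depending only on $L$.

**Proposition 6** *Let $L>0$, $\rho\ge4$ and $2\le q\le d$. There is a Gaussian linear SEM with unit error variances and fewer than $p_0$ nodes, containing a node $H_0$ and descendants $H_1,\dots,H_{q-1}$ of it, with the following properties.*

*(a) Indegrees are at most $q$, incoming weights have $\ell_1$-norm at most $L$, and variances are at most $\rho$. The moralized degree is at most $d$, even after a common child of $H_0,\dots,H_{q-1}$ is added.*

*(b) Every edge weight has modulus at least $\max\{b_0,\sqrt{\tau_0}\}$.*

*(c) For some $u_i\in(0,1]$, the variable $U=H_0+\sum_{i=1}^{q-1}u_iH_i$ satisfies $\mathrm{Var}(U)\le C_0/\Gamma$.*

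The base $\rho$ has an interpretation from communication theory. Each $H_i$ is the output of a Gaussian channel with unit noise and output variance at most $\rho$. It can therefore reduce the residual variance of $H_0$ by a factor of at most $\rho$.

The feedback code of Schalkwijk and Kailath (1966) attains this factor by repeatedly amplifying and retransmitting the current estimation error. We implement that code inside a linear SEM. Since every node adds noise, the signal is carried by a bundle of wires, as in the multiplexing of von Neumann (1956). Amplification requires $L>1$. Feeding a whole bundle requires a hub, whose degree limits the accuracy to order $1/d$.

**Theorem 7 (Upper Bound)** *Under Assumptions 1–4, Algorithm 1 returns the true graph with probability at least $1-\alpha$ if*

$$
N\ \ge\ 10^4K(1+L)^2\,\frac{\rho}{b^2}\,\Big\{(1+L^2)\Gamma+\frac1{\tau^2}\Big\}\log\frac{6p^3}{\alpha}.
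$$

*If an ordering is supplied, then Assumption 4 and the term $1/\tau^2$ can be dropped.*

**Theorem 8 (Lower Bound)** *Let $\rho\ge4$, $b\le b_0$ and $p\ge16p_0$. There is a constant $c>0$, depending only on $L$, for which the following statements hold even if an ordering is supplied.*

- *If $\tau\le\tau_0$, recovery with probability at least $1/2$ over the Gaussian models in $\mathcal M$ requires $n\ge c\,\rho\,\Gamma b^{-2}\log(p/p_0)$.*
- *If $\tau\le b^2$, recovery with probability at least $1/2$ over the Gaussian models in $\mathcal M$ with unit error variances requires $n\ge c\,\Gamma b^{-2}\log(p/p_0)$.*

The proofs are in Appendices A and B. Since $\tau_0^{-2}=O(\log^4\Gamma)=O(\Gamma)$, the two theorems together give the minimax rate.

**Corollary 9 (Minimax Sample Size)** *Fix $L$ and $K$. Let $\rho\ge4$, $b\le b_0$ and $p\ge p_0^2$. Suppose that $\tau\le\tau_0$ and $\tau^{-2}=O(\Gamma)$, as holds for $\tau=\tau_0$. Then*

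$$
n^*\asymp\begin{cases}\dfrac{\rho\, q}{b^2}\,\log p, & L\le1,\\[3mm] \dfrac{\min\{\rho d,\ \rho^{\,q}\}}{b^2}\,\log p, & L>1,\end{cases}
$$

*and Algorithm 1 attains this rate. With a known ordering, the same rate holds for every $\tau\le\tau_0$.*

The restriction $b\le b_0$ loses only a constant factor in the range of $b$, because a node with $q$ parents forces $b\le L/q$.

**Corollary 10 (Logarithmic Indegree)** *Consider Gaussian models with unit error variances, $\rho=4$, $q=\lceil\log_2p\rceil$, $b=1/(10q)$, and unrestricted moralized degree. If $L=1$, Algorithm 1 succeeds with $O(\log^7p)$ samples. For every fixed $L>1$, every estimator needs $\Omega(p)$ samples.*

**Proof** The first claim is Theorem 7 with $\tau=b^2$. For the second, restrict to $d=\lfloor c'p/\log^2p\rfloor$ with a small constant $c'$ depending on $L$. For large $p$, we have $\Gamma=d$ and $16p_0\le p$. Theorem 8 then gives $n\ge c\,d\,q^2=\Omega(p)$. ∎

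### 3.2 Computational Complexity

Algorithm 1 solves at most $p^2$ instances of (3). Each is a second-order cone program with $N$ variables and $O(N+p)$ constraints. The proof of Theorem 7 also applies to feasible solutions within $\lambda$ of the optimum, with a larger numerical constant. Hence, the running time is polynomial in $(n,p)$, with an exponent independent of $q$ and $d$. The algorithm does not need to know $d$, $L$ or $\tau$.

### 3.3 Comparisons to Other Works

Compared with Park et al. (2021), Theorem 7 is at most linear in $d$ and is logarithmic in $p$ under fourth moments. It needs neither incoherence nor a minimum eigenvalue. It does depend on $L$, so the two sets of assumptions are not nested. Its proof also shows that, in $\mathcal M$, the cost of the degree arises entirely in parent selection and not in the ordering.

The lower bound does not contradict Chen et al. (2019), whose bound concerns the ordering. Nor does it contradict Gao et al. (2022), since the models in Proposition 6 have a covariance eigenvalue of order at most $1/\Gamma$. It shows that their eigenvalue condition cannot be replaced by bounds on the weights and variances.

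The closest work is Daskalakis et al. (2025), who study equal-variance Gaussian models in terms of $\omega=1+\max_k\sum_j\beta_{jk}^2$. They prove three bounds:

- exhaustive search succeeds with order $\max\{b^{-4},\omega b^{-2}\}\,q\log(p/q)$ samples;
- order $\max\{b^{-4},\omega b^{-2}\}\log p$ samples are necessary, over a class with no separate bound on the weights or variances;
- under bounded variances, a polynomial-time algorithm succeeds with order $\rho q^4\omega^3b^{-4}\log p$ samples.

Both upper bounds diverge as hubs grow. Theorem 7 holds uniformly over all outdegrees, and Theorem 8 shows that its saturation level is necessary. The proof of Theorem 7 also allows $\omega$ in place of $(1+L^2)\Gamma$, which reduces the polynomial-time dependence from $\omega^3$ to $\omega$. For equal variances, however, our ordering term has a worse power of $b$ than theirs.

Finally, Gao et al. (2023) characterize neighborhood selection through an eigenvalue-type quantity of the design, and show that SEM structure often makes it favorable. Propositions 5 and 6 complement their work by determining the worst collinearity that the structural parameters allow.

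## 4. Discussion and Future Works

The moralized degree is a real statistical cost when the incoming weights can amplify a signal, and it is irrelevant when they cannot. This is a worst-case statement. The hard models use tuned path cancellations, and the constant in Theorem 8 deteriorates as $L\downarrow1$.

Two gaps remain. On the equal-variance subclass, the bounds for parent selection differ by one factor of $\rho$. In addition, the optimal dependence on $\tau$ is not determined when $\tau^{-2}$ is much larger than $\Gamma$.

## Appendix A. Proof for Theorem 7

**Proof** Put $\Gamma'=(1+L^2)\Gamma$. The sample size condition gives

$$
\frac{\lambda(1+L)}{b}<\frac{\min\{\tau,\ 1/\sqrt{\Gamma'}\}}{20\sqrt\rho}.\tag{4}
$$

*Ordering.* On the first half, apply Lemma 13 to the pairs $(j,\mathrm{Nd}(j))$ and to the pairs $(\ell,A_j\setminus\ell)$ with $\ell\in \mathrm{An}(j)$. There are at most $p+\binom p2$ such pairs. Suppose that all the resulting bounds hold.

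Let $A$ be ancestral and let $\ell\in A$ be non-terminal. Then $\ell$ has a descendant $j$ that is terminal in $A$. Moreover, $A\setminus j\subset \mathrm{Nd}(j)$ and $A_j\subset A$. The value of (3) cannot increase as $S$ grows. Hence, Assumption 4 and Lemma 11 give

$$
\begin{aligned}
\widehat s(j\mid A\setminus j)&\ \ge\ \widehat s(j\mid \mathrm{Nd}(j))\ \ge\ \frac{\sigma_j}{\sqrt\rho}-2\lambda,\\
\widehat s(\ell\mid A\setminus \ell)&\ \le\ \widehat s(\ell\mid A_j\setminus \ell)\ \le\ \frac{\sigma_j}{\sqrt{\rho(1+\tau)}}+\frac{3\lambda(1+L)}b .
\end{aligned}
$$

We have $\sigma_j\ge1$ and $1-(1+\tau)^{-1/2}\ge\tau/4$. The first value therefore exceeds the second by at least $\tau/(4\sqrt\rho)-5\lambda(1+L)/b$, which is positive by (4). Thus, the algorithm removes a terminal node and leaves an ancestral set. By induction, $\widehat\pi$ is an ordering.

*Parents.* Condition on the first half, and relabel so that $\widehat\pi=(1,\dots,p)$. For $k<j$, put

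$$
T_{jk}=\mathrm{Pa}(j)\cap\{k+1,\dots,j-1\}.
$$

Consider a pair with $|T_{jk}|<q$. Let $\widehat s$ and $\widehat z$ solve (3) for $k$ and the now deterministic set $S=\{1,\dots,k-1\}\cup T_{jk}$. On the event of Lemma 13, Proposition 5 and (4) give

$$
\widehat s\ge0.9/\sqrt{\rho\Gamma'}.
$$

Let $e_j$ be the clipped sample of $\epsilon_j/\sqrt\rho$. Lemma 12(b), applied to Equation (2) divided by $\sqrt\rho$, gives

$$
\Big|\langle\widehat z,x_j\rangle-\sum_i\beta_{ji}\langle\widehat z,x_i\rangle-\langle\widehat z,e_j\rangle\Big|\le\lambda(2+L).
$$

The vector $\widehat z$ depends only on predecessors of $j$, so it is independent of $e_j$. Hence, Lemma 12(c) gives $|\langle\widehat z,e_j\rangle|\le\lambda$. Since $\mathrm{Pa}(j)\setminus k\subset S$, the terms with $i\ne k$ contribute at most $\lambda L$. Therefore,

$$
|\langle\widehat z,x_j\rangle-\beta_{jk}\widehat s\,|\le3\lambda(1+L)<\frac{0.15\,b}{\sqrt{\rho\Gamma'}}<\frac b2\,\widehat s .
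$$

The test thus accepts $k$ exactly when $k\in \mathrm{Pa}(j)$. By downward induction on $k$, the algorithm holds $T=T_{jk}$ when it reaches $k$. It stops early only after finding $q$ parents, in which case there are no others.

In total, we used at most $p^2$ pairs, each with failure probability at most $2(p+4)e^{-\Lambda}$. The total is at most $6p^3e^{-\Lambda}=\alpha$. The parent stage used neither Assumption 4 nor $\tau$, which proves the last claim. ∎

## Appendix B. Proof for Theorem 8

**Proof** Take the model of Proposition 6 and append a node

$$
Y=b\sum_{i=1}^{q-1}H_i+\xi\, b\,U+\epsilon_Y,\qquad \epsilon_Y\sim N(0,\sigma^2),\quad \xi\in\{0,1\}.
$$

Use $\sigma^2=\rho/2$ for the first claim and $\sigma^2=1$ for the second. The edge $H_0\to Y$ is present exactly when $\xi=1$.

The node $Y$ has at most $q$ parents, with weights in $[b,2b]$. Their sum is at most $2qb\le\min\{L,1\}/5$. Hence, $\mathrm{Var}(Y)\le\rho/25+\sigma^2\le\rho$, and Assumptions 1–3 hold.

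Next, we check Assumption 4. Every $\ell\in \mathrm{An}(j)$ has a child in $A_j$.

- If $\sigma^2=1$, Lemma 11 gives $\sigma_j^2/v(\ell\mid A_j\setminus\ell)\ge1+b^2$.
- If $\sigma^2=\rho/2$ and $j\ne Y$, Lemma 11 and Proposition 6(b) show that this ratio is at least $1+\tau_0$.
- If $\sigma^2=\rho/2$ and $j=Y$, the ratio is at least $\rho/2\ge2$.

Now take $J=\lfloor p/p_0\rfloor\ge16$ independent copies, and add isolated standard Gaussian nodes to reach $p$ nodes. Let $\mathbb P_0$ have $\xi=0$ in every copy. For $1\le r\le J$, let $\mathbb P_r$ have $\xi=1$ in copy $r$ only. These models belong to $\mathcal M$, have distinct graphs, and share an ordering.

The laws $\mathbb P_r$ and $\mathbb P_0$ differ only in one conditional mean. Hence,

$$
\mathrm{KL}(\mathbb P_r\,\|\,\mathbb P_0)=\frac{b^2\,\mathrm{Var}(U)}{2\sigma^2}\le\frac{C_0b^2}{2\sigma^2\Gamma}=:\Delta .
$$

For uniformly random $r$, the mutual information between $r$ and the data is at most $n\Delta$. By Fano's inequality (see Yu, 1997), every estimator has average error probability at least $1-(n\Delta+\log2)/\log J$. An error probability of at most $1/2$ therefore requires

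$$
n\Delta\ge\tfrac12\log J-\log 2\ge\tfrac14\log J\ge\tfrac18\log(p/p_0).
$$

Substituting the two values of $\sigma^2$ completes the proof. ∎

## Appendix C. Useful Propositions and their Proofs

### C.1 Proof for Proposition 5

**Proof** Lemma 11 with $A=V$ gives $1/v(k\mid S)\le1+\sum_l\beta_{lk}^2\le1+dL^2$.

For the second bound, let $X_l'$ be the residual of $X_l$ after linear projection on $X_1,\dots,X_{k-1}$. Then

$$
v(k\mid S)=\frac{\det \mathrm{Cov}(X'_{\{k\}\cup T})}{\det \mathrm{Cov}(X'_T)} .
$$

The numerator is the product, over $l\in\{k\}\cup T$, of the residual variance of $X_l$ on a set of its predecessors. Each factor is at least $\sigma_l^2\ge1$. The denominator is at most $\rho^{|T|}$ by Hadamard's inequality.

Finally, suppose that $L\le1$. Define $y\in\mathbb R^p$ recursively by $y_k=1$, $y_l=0$ for $l\in S$, and $y_l=\sum_i\beta_{li}y_i$ for all other $l$. By induction, $\|y\|_\infty\le1$. The vector $(I-B)y$ is supported on $\{k\}\cup T$ and has entries in $[-1,1]$. Its Euclidean norm is thus at most $\sqrt q$.

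Write the residual of $X_k$ on $X_S$ as $u^\top X=w^\top\epsilon$, so that $u=(I-B)^\top w$. Since $u_k=1$ and $u$ is supported on $S\cup\{k\}$,

$$
1=u^\top y=w^\top(I-B)y\le\sqrt q\,\|w\|_2 .
$$

Therefore, $v(k\mid S)\ge\|w\|_2^2\ge1/q$. ∎

### C.2 Proof for Proposition 6

**Proof** Note that $\Gamma\ge q\geq 2$. When $L>1$, put

$$
a=\min\{L,9/8\},\qquad c_a=25/(1-a^{-2}).
$$

Then $1<a^2<4/3$.

**The star case.** Suppose that $L\le1$, or that $L>1$ and $\Gamma<\max\{8q,64c_a\}$. In both situations, $\Gamma/q$ is bounded in terms of $L$.

Let $w=\min\{L,1\}/2$. Set $H_0=\epsilon_0$ and $H_i=-wH_0+\epsilon_i$ for $1\le i<q$. With $u_i=w/(1+(q-1)w^2)$,

$$
\mathrm{Var}(U)=\frac1{1+(q-1)w^2}\le\frac1{qw^2}.
$$

This proves (c). Adding a common child gives moralized degree $q\le d$, and the other parts of (a) and (b) are immediate.

From now on, assume that $L>1$ and $\Gamma\ge\max\{8q,64c_a\}$.

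**Step 1: Parameters.** Let $\kappa=\lceil\log\Gamma/\log\rho\rceil$, so that $1\le\kappa\le q-1$. Choose powers of two $D$ and $f$ with

$$
\Gamma/8<D\le\Gamma/4,\qquad (\kappa+1)/2<f\le\kappa+1 .
$$

Then $2\le f\le q<D$ and $f\le2\log\Gamma$. Define

$$
\delta=\frac{c_a}D\le\frac18,\qquad \nu=1+\frac4f\le3,\qquad \gamma=1-\frac\nu\rho\ge\frac14,\qquad g=\sqrt{\frac{\rho}{\nu+4\delta}}\ge\sqrt{\frac87}.
$$

Let $h$ be the least integer with $a^h\ge4g$, and put $\mu=g/a^h\in[1/5,1/4]$. Let $h'$ be the least integer with $f^{h'}\ge D$.

Index vectors in $\mathbb R^D$ by residues modulo $D$. Write $\bar x$ for the average of the entries of $x$, and $x^\perp=x-\bar x\mathbf 1$. Define the de Bruijn averaging matrix $P$ by

$$
(Px)_u=\frac1f\sum_{e=0}^{f-1}x_{fu+e},\qquad\text{so that}\qquad (P^rx)_u=f^{-r}\sum_{e=0}^{f^r-1}x_{f^ru+e}.
$$

Since $f$ and $D$ are powers of two, $P$ has the following properties.

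- Each row and each column has $f$ non-zero entries, and two rows have equal or disjoint supports.
- $P$ is doubly stochastic, so $(Px)^\perp=Px^\perp$.
- $P^{h'}x=\bar x\mathbf 1$.
- If $\epsilon\sim N(0,I_D)$, then $\mathrm{Var}((P^r\epsilon)_u)=f^{-r}$ for $r<h'$, and $\mathrm{Var}((P^r\epsilon^\perp)_u)\le f^{-r}$ for all $r\ge0$.

**Step 2: The model.** Let $H_0\sim N(0,1)$. Stage $i=1,\dots,q-1$ consists of layers $W^{i,0},\dots,W^{i,h+h'}$, each containing $D$ nodes:

$$
\begin{aligned}
W^{i,0}&=\mu W^{i-1,h}-\mu\gamma H_{i-1}\mathbf 1+\epsilon^{i,0}&&\text{(feedback)},\\
W^{i,l}&=aPW^{i,l-1}+\epsilon^{i,l},\quad 1\le l\le h&&\text{(amplification)},\\
W^{i,l}&=PW^{i,l-1}+\epsilon^{i,l},\quad h<l\le h+h'&&\text{(read-out)}.
\end{aligned}
$$

The errors are independent $N(0,I_D)$ vectors, and the term $W^{0,h}$ is omitted. The node $H_i$ is coordinate $0$ of $W^{i,h+h'}$.

There are $1+(q-1)(h+h'+1)D$ nodes. This is less than $p_0$ for large $C_0$, because $h\le1+\log(4\sqrt\rho)/\log a$ and $h'\le\log_2D$.

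Indegrees are at most $f\le q$, and incoming weights have $\ell_1$-norm at most $a\le L$. Every weight has modulus at least $\min\{1/20,1/f\}$. Since $f\le\min\{q,2\log\Gamma\}$ and $\Gamma\ge16$, this proves (b).

Now add a common child of the $H_i$. A node other than the $H_i$ and this child has at most $f$ parents, $f+1$ children and $f$ co-parents. Each $H_i$ has at most $f$ parents, $D+1$ children and $D+q-1$ co-parents. The added child has $q$ neighbors. Hence, the moralized degree is at most $4D\le d$.

**Step 3: Layer averages.** Put $M_0=0$ and $M_i=\bar W^{i,h}$, and define

$$
\chi_i=H_i-M_i,\qquad R_i=M_i-\gamma H_i=(1-\gamma)M_i-\gamma\chi_i .
$$

For $i\ge1$, the identity $P^{h'}x=\bar x\mathbf 1$ gives

$$
\chi_i=\sum_{r<h'}(P^r\epsilon^{i,h+h'-r})_0 .
$$

Thus, $\chi_i$ involves only the read-out errors of stage $i$. It is independent of $M_i$, and its variance is at most $f/(f-1)\le\nu$. The variable $\chi_0=H_0$ also has variance at most $\nu$.

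Averaging the equations of stage $i$ gives, for $0\le l\le h$,

$$
\bar W^{i,l}=\mu a^l\,(R_{i-1}+\zeta_{i,l}),\qquad \zeta_{i,l}:=\sum_{r=0}^l\frac{\bar\epsilon^{\,i,r}}{\mu a^r}.\tag{5}
$$

Here, $\zeta_{i,l}$ is independent of $R_{i-1}$, and its variance is at most $25/(D(1-a^{-2}))=\delta$.

Suppose that $\mathrm{Var}(M_{i-1})\le\gamma\rho$, which holds for $i=1$. Since $1-\gamma=\nu/\rho$,

$$
\mathrm{Var}(R_{i-1})\le(1-\gamma)^2\gamma\rho+\gamma^2\nu=\gamma\nu .
$$

Using $\mu a^l\le g$ and $4\gamma\ge1$ in (5), we obtain

$$
\mathrm{Var}(\bar W^{i,l})\le g^2(\gamma\nu+\delta)\le g^2\gamma(\nu+4\delta)=\gamma\rho=\rho-\nu .\tag{6}
$$

By induction, (6) holds for all stages and all $l\le h$, and $\mathrm{Var}(R_i)\le\gamma\nu$ for all $i$.

**Step 4: Individual variances.** For a layer $W$, define

$$
\phi(W)=\sup_{r\ge0}\ \max_u\ f^r\,\mathrm{Var}\big((P^rW^\perp)_u\big).
$$

Centering removes the term $H_{i-1}\mathbf 1$, and each error vector is independent of the preceding layers. Hence,

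$$
\phi(W^{i,0})\le1+\frac{\phi(W^{i-1,h})}{16},\qquad \phi(W^{i,l})\le1+\frac4{3f}\,\phi(W^{i,l-1})\quad(l\ge1).
$$

By induction, $\phi\le3$ on every layer. Consequently, $\phi(W^{i,l})\le\nu$ whenever $l\ge1$.

*Amplification layers.* For $1\le l\le h$, the vector $(W^{i,l})^\perp$ depends only on the centered parts of the feedback and amplification errors. By Step 3, $\bar W^{i,l}$ depends only on the averages of those errors, on read-out errors, and on $H_0$. The two are therefore independent. By (6), each node of the layer has variance at most $(\rho-\nu)+\nu=\rho$.

*Read-out layers.* For $1\le r\le h'$,

$$
W_u^{i,h+r}=M_i+\big(P^r(W^{i,h})^\perp\big)_u+\sum_{r'<r}\big(P^{r'}\epsilon^{i,h+r-r'}\big)_u .
$$

The three terms are independent. The last two have total variance at most

$$
y_r:=3f^{-r}+\sum_{r'<r}f^{-r'}.
$$

Since $y_0=3$ and $y_{r+1}=1+y_r/f$, we have $y_r\le1+3/f\le\nu$ for $r\ge1$. Again, the variance is at most $\rho$.

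*Feedback layers.* The parents of these nodes have variances at most $\rho$, by the previous two cases. Hence, their own variances are at most $(2\mu)^2\rho+1\le\rho/4+1\le\rho$. This completes (a).

**Step 5: Collinearity.** Equation (5) gives

$$
R_i=g(R_{i-1}+\zeta_{i,h})-\gamma H_i,\qquad R_0=-\gamma H_0 .
$$

Multiply the $i$-th identity by $g^{-i}$ and sum. With $u_i=g^{-i}$, the sum telescopes to

$$
\gamma U=\sum_{i=1}^{q-1}g^{1-i}\zeta_{i,h}-g^{1-q}R_{q-1}.
$$

The variables $\zeta_{i,h}$ are independent, and $\sum_{i\ge0}g^{-2i}\le8$. Since $\gamma\ge1/4$ and $\mathrm{Var}(R_{q-1})\le3$,

$$
\mathrm{Var}(U)\le32\big(8\delta+3g^{-2(q-1)}\big).
$$

For the first term, $\delta\le8c_a/\Gamma$. For the second, we use $\rho^\kappa\ge\Gamma$, $\kappa<2f$ and $\kappa<D$ to obtain

$$
g^{-2(q-1)}\le g^{-2\kappa}=\rho^{-\kappa}\Big(1+\frac4f+4\delta\Big)^\kappa\le\frac{e^{8+4c_a}}{\Gamma}.
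$$

This proves (c). ∎

## Appendix D. Useful Lemmas and their Proofs

### D.1 Proof for Lemma 11

The first identity below is standard (see Ghoshal and Honorio, 2018). The second statement shows that the regression at a hub has bounded $\ell_1$-norm, however dense it is.

**Lemma 11** *Let $A$ be ancestral, let $k\in A$, and let $\theta$ attain $v(k\mid A\setminus k)$. Then*

$$
\frac1{v(k\mid A\setminus k)}=\frac1{\sigma_k^2}+\sum_{l\in \mathrm{Ch}(k)\cap A}\frac{\beta_{lk}^2}{\sigma_l^2}.
$$

*Under Assumption 2, $\ 1+\|\theta\|_1\le(1+L)/b$.*

**Proof** Let $c_l$ be row $l$ of $I-B$, restricted to $A$. The inverse covariance matrix of $X_A$ is $\Omega=\sum_{l\in A}\sigma_l^{-2}c_lc_l^\top$. Moreover, $v(k\mid A\setminus k)=1/\Omega_{kk}$ and $\theta_i=-\Omega_{ki}/\Omega_{kk}$. This gives the identity.

Each $c_l$ has $\ell_1$-norm at most $1+L$, and its non-zero entries have modulus at least $b$. Hence,

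$$
1+\|\theta\|_1=\frac{\sum_i|\Omega_{ki}|}{\Omega_{kk}}\le(1+L)\,\frac{\sum_l\sigma_l^{-2}|c_{lk}|}{\sum_l\sigma_l^{-2}c_{lk}^2}\le\frac{1+L}b .\qquad∎
$$

### D.2 Proof for Lemma 12

Call a linear combination of the errors *normalized* if its variance is at most one. For such a variable $Z$, let $\widetilde Z=(\psi(Z^{(i)}))_{i\le N}$ be its clipped sample.

**Lemma 12** *Under Assumption 3, each of the following statements holds with probability at least $1-2e^{-\Lambda}$, for fixed normalized variables.*

*(a) $|\langle\widetilde Z,\widetilde Z'\rangle-\mathbb EZZ'|\le\lambda$.*

*(b) If $\sum_rc_rZ_r=0$ for a fixed vector $c$, then $|\sum_rc_r\langle z,\widetilde Z_r\rangle|\le\lambda\|c\|_1$ simultaneously for all $z$ with $\|z\|_\infty\le t$.*

*(c) For a fixed $z$ with $\|z\|_N\le1$ and $\|z\|_\infty\le t$, $\ |\langle z,\widetilde Z\rangle|\le\lambda$.*

**Proof** Put $\eta=\lambda/5$, so that $\eta=K/t^2=t^2\Lambda/N$. Expanding the fourth power and using $K\ge3$ shows that a normalized variable satisfies $\mathbb EZ^4\le K$. Hence, $\mathbb E|Z-\psi(Z)|\le K/t^3$.

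Let $Q_1,\dots,Q_N$ be independent, with $|Q_i|\le t^2$ and $N^{-1}\sum_i\mathbb EQ_i^2\le K$. Bernstein's inequality gives, with probability at least $1-2e^{-\Lambda}$,

$$
\Big|\frac1N\sum_i(Q_i-\mathbb EQ_i)\Big|\le\sqrt{\frac{2K\Lambda}N}+\frac{4t^2\Lambda}{3N}\le3\eta .\tag{7}
$$

For (a), apply (7) to copies of $Q=\psi(Z)\psi(Z')$, which satisfies $\mathbb EQ^2\le K$. The bias is at most $2\eta$, since $|Q-ZZ'|\le(Z^4+Z'^4)/t^2$.

For (b), scale so that $\|c\|_1=1$, and take

$$
Q=t\Big|\sum_rc_r\psi(Z_r)\Big|=t\Big|\sum_rc_r\big(\psi(Z_r)-Z_r\big)\Big|.
$$

Then $0\le Q\le t^2$ and $\mathbb EQ\le\eta$, so $\mathbb EQ^2\le t^2\eta=K$. By (7), the sample average of $Q$ is at most $4\eta$. This average bounds the quantity in (b) for every admissible $z$.

For (c), take $Q_i=z_i\psi(Z^{(i)})$. Since $\mathbb EZ=0$, we have $|\mathbb EQ_i|\le t\cdot K/t^3=\eta$, and (7) completes the proof. ∎

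### D.3 Proof for Lemma 13

**Lemma 13** *Fix $k\notin S$, let $\theta$ attain $v(k\mid S)$, and put $s=\sqrt{v(k\mid S)/\rho}$. Under Assumption 3, with probability at least $1-2(p+2)e^{-\Lambda}$,*

$$
s-2\lambda\ \le\ \widehat s(k\mid S)\ \le\ s+3\lambda(1+\|\theta\|_1).
$$

**Proof** Let $Z=(X_k-\theta^\top X_S)/\sqrt{v(k\mid S)}$. It has unit variance, is uncorrelated with $X_S$, and satisfies $\mathbb EZX_k/\sqrt\rho=s\le1$. At most $p+1$ applications of Lemma 12(a) give

$$
\|\widetilde Z\|_N^2\le1+\lambda,\qquad \langle\widetilde Z,x_k\rangle\ge s-\lambda,\qquad |\langle\widetilde Z,x_i\rangle|\le\lambda\quad(i\in S).
$$

Hence, $\widetilde Z/(1+\lambda)$ is feasible in (3), and

$$
\widehat s(k\mid S)\ge\frac{s-\lambda}{1+\lambda}\ge s-2\lambda .
$$

For the upper bound, apply Lemma 12(b) to the relation $X_k/\sqrt\rho-\theta^\top X_S/\sqrt\rho-sZ=0$. Every feasible $z$ then satisfies

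$$
\langle z,x_k\rangle\le\lambda\|\theta\|_1+s\|\widetilde Z\|_N+\lambda(2+\|\theta\|_1)\le s+3\lambda(1+\|\theta\|_1).\qquad∎
$$

## References

Alexandre Belloni, Victor Chernozhukov, and Lie Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4):791–806, 2011.

Wenyu Chen, Mathias Drton, and Y. Samuel Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106(4):973–980, 2019.

Constantinos Daskalakis, Vardis Kandiros, and Rui Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

Jianqing Fan, Weichen Wang, and Ziwei Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *The Annals of Statistics*, 49(3):1239–1266, 2021.

Ming Gao, Wai Ming Tai, and Bryon Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548, 2022.

Ming Gao, Wai Ming Tai, and Bryon Aragam. KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244, 2023.

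Asish Ghoshal and Jean Honorio. Learning linear structural equation models in polynomial time and sample complexity. In *Artificial Intelligence and Statistics*, pages 1466–1475, 2018.

Adel Javanmard and Andrea Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909, 2014.

Gunwoong Park. Identifiability of additive noise models using conditional variances. *Journal of Machine Learning Research*, 21(75):1–34, 2020.

Gunwoong Park, Sang Jun Moon, Sion Park, and Jong-June Jeon. Learning a high-dimensional linear structural equation model via ℓ₁-regularized regression. *Journal of Machine Learning Research*, 22:1–41, 2021.

Jonas Peters and Peter Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1):219–228, 2014.

J. Pieter M. Schalkwijk and Thomas Kailath. A coding scheme for additive noise channels with feedback, I: No bandwidth constraint. *IEEE Transactions on Information Theory*, 12(2):172–182, 1966.

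John von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.

Bin Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, pages 423–435. Springer, 1997.

Cun-Hui Zhang and Stephanie S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76(1):217–242, 2014.
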